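# How Many Jacobians Does a Monotone Equation Need? Lower Bounds and a Near-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods for variational inequalities compute a Jacobian, exact or approximate, at every step. We determine how many Jacobians are needed when cheap information is also available: operator values, and products of the Jacobian and of its transpose with vectors. We treat unconstrained problems with a globally monotone operator and an $L_1$-Lipschitz Jacobian, deterministic methods, and unrestricted dimension. Let $D$ bound the distance to a solution, let $\varepsilon$ be the target residual, and put $Q=L_1D^2/\varepsilon$. Our main result is that a method with $1\le M\le Q^{2/5}/\operatorname{polylog}Q$ exact Jacobians needs $Q^{5/6}M^{-13/12}/\operatorname{polylog}Q$ cheap queries. If the Jacobians are $\delta$-inexact, order $\delta D/\varepsilon$ queries are needed as well. For $M=Q^\alpha$ with $0<\alpha<2/5$, and polynomially bounded problem parameters, we give a method that attains the sum of these bounds up to a factor $Q^{o(1)}$. In this regime the optimal residual after $N$ cheap queries is, up to such a factor,
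$$\frac{\delta D}{N}+\frac{L_1D^2}{N^{6/5}M^{13/10}}.$$

## 1 Introduction

We study the variational inequality (VI) on the whole space. Given $F:\mathbb R^d\to\mathbb R^d$, the task is to find $x^*$ with
$$F(x^*)=0.$$
A starting point $x_0$ is given, and some solution lies within a known distance $D$ of it.

**Assumption 1.1.** The operator is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^d$.

**Assumption 1.2.** The operator is $L_1$-smooth: $\|\nabla F(x)-\nabla F(y)\|\le L_1\|x-y\|$ for all $x,y\in\mathbb R^d$.

Throughout, $Q=L_1D^2/\varepsilon\ge2$.

**First-order methods.** For a Lipschitz operator, the extragradient method [2] has rate $O(1/N)$ in the gap [3]. Halpern-type methods reach this rate in the residual, up to a logarithm [4]. The rate cannot be improved even for bilinear problems [5].

**Second-order methods.** With a fresh Jacobian at each of $T$ steps, Newton proximal extragradient [6] and Perseus [7] have rate $O(T^{-3/2})$. The optimal rate for unrestricted methods was recently shown to be $T^{-5/2}$, which corresponds to $Q^{2/5}$ Jacobians [8, 9].

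**Cheaper Jacobians.** Agafonov et al. [1] allow an error $\delta$ in every Jacobian. They prove the gap bound $O(\delta D^2/T+L_1D^3/T^{3/2})$ and a matching lower bound for methods of dual extrapolation type. They also build quasi-Newton approximations from Jacobian-vector products. The error guaranteed for these is of the order of the Lipschitz constant of $F$, so the guaranteed rate remains $1/T$.

Another option is to compute Jacobians rarely [10]. If one Jacobian costs as much as $m$ operator values, the lazy method of Chen, Liu and Zhang [11] reaches gap $\varepsilon D$ on min-max problems at cost $O(m+m^{2/3}Q^{2/3})$. This cost model is also studied, on compact sets, in [12].

These works leave two questions open:

> *How many Jacobians does a given convergence rate require?*
> *Can a bounded number of them already beat the first-order rate?*

**Optimality measure.** We look for $\hat x$ with $\|F(\hat x)\|\le\varepsilon$. On a bounded set containing $\hat x$, the gap and residue functions of [1] are then at most $\varepsilon$ times the diameter. Our lower bounds concern $\|F(\hat x)\|$.

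**Contributions.** We count $M$ Jacobian queries and $N$ cheap queries separately. A cheap query returns $F(x)$, $\nabla F(x)v$ and $\nabla F(x)^\top v$.

1. We prove that every deterministic method needs $N\ge Q^{5/6}M^{-13/12}/\operatorname{polylog}Q$ in high dimension, for all $1\le M\le Q^{2/5}/\operatorname{polylog}Q$ (Theorem 4.1). No span condition or schedule of Jacobian queries is imposed.
2. We give a method that matches this bound, together with the necessary term $\delta D/\varepsilon$, up to subpolynomial factors in both counts (Theorem 3.3). As the number of Jacobians increases through constants, the optimal exponent of $Q$ tends to $5/6$.
3. If an exact Jacobian costs $m\in[1,Q^{5/6}]$ cheap queries, the optimal deterministic cost is $m^{13/25}Q^{2/5+o(1)}$. The rate $N^{-3/2}$ needs $N^{3/13+o(1)}$ Jacobians, and this many suffice (Corollary 5.1).

**Comparison with Zhang, Chen, Liu and Zhang [13].** The closest work is [13], which finds the optimal cost $\tilde\Theta(m+m^{1/7}\varepsilon^{-2/7})$ for convex minimization. Like [13], we use a chain of blocks for the lower bound and a sum of dilated copies of the problem for the upper bound. The new difficulty is the skew part of the Jacobian. A monotone operator can change its skew part only where its symmetric part is large enough, and that symmetric part tends to disclose the hidden chain. Most of our work goes into an operator that supplies the required symmetric part and discloses nothing.

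## 2 Preliminaries

**Notation.** Norms are Euclidean or operator norms. We write $\operatorname{sym}C=(C+C^\top)/2$, $\operatorname{skew}C=(C-C^\top)/2$ and $\|v\|_H^2=\langle Hv,v\rangle$. Scalars $c,C$ are positive absolute constants that may change from line to line.

**Oracle feedback.** A method knows $L_1,D,\delta$ and a bound $L_0\ge\|\nabla F(x_0)\|$. Computation with data already received is not counted.

**Assumption 2.1.** The method accesses $F$ only through two kinds of queries:

- a *cheap query* $(x,v)$ returns $F(x)$, $\nabla F(x)v$ and $\nabla F(x)^\top v$;
- a *Jacobian query* $x$ returns a matrix $J(x)$ with $\|J(x)-\nabla F(x)\|\le\delta$.

The second oracle is the inexact Jacobian of [1]. The first is what automatic differentiation provides. For min-max problems it amounts to a gradient and two Hessian-vector products.

Put $\kappa=2+Q+(L_0+\delta)D/\varepsilon$. The symbol $\tilde O$ hides a fixed power of $\log\kappa$.

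**Variation of the skew part.** The next lemma is a dimension-free relative of Korn's inequality [14]. Along a segment on which the operator is barely monotone, the symmetric part of the Jacobian controls the change of the skew part.

**Lemma 2.2.** Let $\Phi$ satisfy Assumptions 1.1 and 1.2, and let $\langle\Phi(a+u)-\Phi(a),u\rangle\le E$ with $E>0$. Let $S_t,W_t$ be the symmetric and skew parts of $\nabla\Phi(a+tu)$. If $t,t'\in(0,1)$ and $|t-t'|\le\min\{t,t',1-t,1-t'\}$, then
$$|\langle(W_t-W_{t'})v,v'\rangle|\le14\,\|v\|_H\|v'\|_H,\qquad H=S_t+S_{t'}+(L_1^2E)^{1/3}I .$$

## 3 VIFJ algorithm

The method is called VIFJ, for **VI**s with **F**ew **J**acobians. Its subproblems have the form $\Phi(x)=0$, where $\Phi(x)=F(x)+\mu x-b$ with known $\mu>0$ and $b$. We denote the zero of $\Phi$ by $x_\Phi$.

In Lemma 3.1 and Theorem 3.2, radii, moduli and residual tolerances are assumed to be within a factor $\kappa^{O(1)}$ of $D$, $\varepsilon/D$ and $\varepsilon$, respectively. Starting points lie within $\kappa^{O(1)}D$ of $x_0$. This holds in every call that we make.

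**The model and its solution.** Let $a$ be a point where $\Phi$ is small. For $n\ge1$ put $\mathcal T=\{2^{-i},1-2^{-i}:1\le i\le n\}$, and define
$$\bar\Phi(x)=\Phi(x)+\theta\sum_{t\in\mathcal T}\frac{\Phi(a+t(x-a))-\Phi(a)}{t}.\tag{1}$$
For small $\theta$ the zero moves little. The added terms put into $\nabla\bar\Phi$ the symmetric matrices that appear in Lemma 2.2. As a result, one Jacobian at $a$ helps to solve Newton systems far from $a$.

**Lemma 3.1.** Let Assumptions 1.1, 1.2 and 2.1 hold. Suppose $\|\Phi(a)\|\le\mu R$, and put $q=L_1R/\mu$. For $\beta\in(0,1)$, one Jacobian query and $\tilde O(\beta^{-2}(1+q^{5/6}+\delta/\mu))$ cheap queries produce a point within $\beta R$ of $x_\Phi$.

**Convergence in the strongly monotone setting.** Lemma 3.1 turns a small residual into a smaller distance. A proximal step turns a small distance back into a small residual. Algorithm 1 alternates the two.

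> **Algorithm 1:** $\mathrm{Solve}_j(\Phi,c,R)$
>
> **Input:** $c$ with $\|c-x_\Phi\|\le R$, a tolerance $\xi$, and a ratio $\rho\ge2$ with $L_1R/\mu\le\rho^j$.
>
> 1. If $j=1$, query $J(c)$ and run the proximal point method with parameter $3(\delta+5L_1R)$ until $\|\Phi\|\le\xi$. Compute its steps by chord iterations based on $J(c)$, and return the result.
> 2. Set $a=\mathrm{Solve}_{j-1}(\Phi+\rho\mu(\cdot-c),c,R)$, with tolerance $\mu R$.
> 3. Apply Lemma 3.1 at $a$, with radius $2\rho R$ and $\beta=1/(2\rho^2)$, to get $c'$.
> 4. Return $\mathrm{Solve}_{j-1}(\Phi,c',R/\rho)$, with tolerance $\xi$.

**Theorem 3.2.** Let Assumptions 1.1, 1.2 and 2.1 hold. Let $\|c-x_\Phi\|\le R$, $q=L_1R/\mu$, $1\le j\le\log_2\kappa$ and $\rho=\max\{2,q^{1/j}\}$. Then Algorithm 1 returns $x$ with $\|\Phi(x)\|\le\xi$. It makes $2^j-1$ Jacobian queries, and the number of cheap queries is
$$\tilde O\big(2^j(1+q)^{5/j}(1+q^{5/6}+\delta/\mu)\big).$$

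Take $\Phi=F+\mu(\cdot-x_0)$ with $\mu=\varepsilon/(3D)$ and $\xi=\varepsilon/3$. Then the output satisfies $\|F(x)\|\le\varepsilon$. So for fixed $j$, a bounded number of exact Jacobians gives $N=\tilde O(Q^{5/6+5/j})$.

**Convergence in the monotone setting.** To use more Jacobians, we split the problem into proximal steps and start each at a predicted point. This warm start is the mechanism behind the $T^{-5/2}$ rate in [8, 9].

> **Algorithm 2:** VIFJ
>
> **Input:** an integer $P\ge1$. Put $j=\lceil\sqrt{\log_2Q}\rceil$ and $\Phi_\mu=F+\mu(\cdot-x_0)$.
>
> 1. Set $\mu=L_1D$ and $x=\mathrm{Solve}_1(\Phi_\mu,x_0,D)$, with tolerance $\mu D$.
> 2. While $3\mu D>\varepsilon$, halve $\mu$, set $\lambda=P\mu$ and $\xi=\mu D/(100P)$, and repeat the following $4P$ times.
>    - Set $c=x-\Phi_\mu(x)/\lambda$ and $\Phi=\Phi_\mu+\lambda(\cdot-x)$.
>    - For $R=\lambda/L_1,2\lambda/L_1,\dots$, run $\mathrm{Solve}_j(\Phi,c,R)$ within the budget of Theorem 3.2, until an output $x'$ has $\|\Phi(x')\|\le\xi$. Set $x=x'$.
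> 3. Return $x$.

**Theorem 3.3.** Let Assumptions 1.1, 1.2 and 2.1 hold. Algorithm 2 returns $\hat x$ with $\|F(\hat x)\|\le\varepsilon$, using
$$M\le2^{O(\sqrt{\log Q})}P,\qquad N=2^{O(\sqrt{\log Q})}\,\tilde O\Big(P+\frac{Q^{5/6}}{P^{13/12}}+\frac{\delta D}{\varepsilon}\Big).$$

## 4 The lower bound

A deterministic method chooses each query, its kind, and the final output as arbitrary functions of the earlier answers.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds for $Q\ge C$. Consider a deterministic method that satisfies Assumption 2.1 and makes at most $M\ge1$ Jacobian queries and $N$ cheap queries. Suppose that, in every dimension, it returns $\hat x$ with $\|F(\hat x)\|\le\varepsilon$ whenever $F$ satisfies Assumptions 1.1 and 1.2 and has a zero within $D$ of $x_0$. Then:

1. If $M\le Q^{2/5}/\log^CQ$, then, even for $\delta=0$,
$$N\ge\frac{Q^{5/6}}{M^{13/12}\log^CQ}.$$
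2. For every $M$, we have $N\ge\delta D/(3\varepsilon)-2$.

The hard instances satisfy $\|\nabla F(x_0)\|\le\max\{L_1D,\delta\}$.

**Idea of the construction.** The instance is a chain of $2M$ blocks. A cheap query discovers one coordinate, and a Jacobian query discovers the rest of one block. Each block contains a skew tridiagonal matrix that passes a signal along the chain. This matrix is switched off while the block is at zero, so earlier Jacobians do not see it.

Switching it on creates an indefinite term in the Jacobian. To dominate this term one needs positive couplings between distant coordinates, at all dyadic distances. Linear couplings of this kind would let the method skip ahead. We build nonlinear ones that vanish, with their Jacobians, on undiscovered coordinates (Appendix C). The assembled instance loses only logarithmic factors (Appendix D).

## 5 Optimal trade-offs

**Corollary 5.1.** Consider deterministic methods under Assumptions 1.1, 1.2 and 2.1, in unrestricted dimension. Let $Q\to\infty$, with $L_0\ge\max\{L_1D,\delta\}$ and $\kappa\le Q^{O(1)}$.

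1. If $M=Q^{\alpha+o(1)}$ with $0<\alpha<2/5$, the optimal number of cheap queries is $Q^{o(1)}(Q^{5/6}M^{-13/12}+\delta D/\varepsilon)$.
2. If $\delta=0$ and $1\le m\le Q^{5/6}$, the optimal worst-case value of $N+mM$ is $m^{13/25}Q^{2/5+o(1)}$.
3. If $\delta=0$ and $N=Q^{2/3}$, that is, $\varepsilon=L_1D^2/N^{3/2}$, the least sufficient number of Jacobians is $N^{3/13+o(1)}$.

*Proof.* Parts 1 and 3 follow by comparing Theorems 3.3 and 4.1, since $P\le Q^{5/6}P^{-13/12}$ for $P\le Q^{2/5}$. For the upper bound in part 2, take $P=\lceil Q^{2/5}m^{-12/25}\rceil$. For the lower bound, either the method makes more than $\max\{1,P/\log^{C+1}Q\}$ Jacobian queries on some instance, or Theorem 4.1 applies with that budget. Both cases give the stated cost. ∎

## 6 Conclusion

We have determined, up to subpolynomial factors, the deterministic trade-off between Jacobians and cheap queries for smooth monotone equations. A Jacobian error $\delta$ adds the term $\delta D/N$, which has the same form as in [1].

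Several cases remain outside the results. The algorithm uses transposed products and the absence of constraints. The lower bound is proved for deterministic methods and for general monotone operators. We do not claim it for randomized methods or for the subclass of min-max problems.

## References

[1] A. Agafonov, P. Ostroukhov, R. Mozhaev, K. Yakovlev, E. Gorbunov, M. Takáč, A. Gasnikov, D. Kamzolov. Exploring Jacobian inexactness in second-order methods for variational inequalities: lower bounds, optimal algorithms and quasi-Newton approximations. arXiv:2405.15990, 2024.

[2] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon* 12, 1976.

[3] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.

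[4] J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

[5] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185, 2021.

[6] R. D. C. Monteiro, B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.* 22, 2012.

[7] T. Lin, M. I. Jordan. Perseus: a simple and optimal high-order method for variational inequalities. *Math. Program.*, 2024.

[8] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.

[9] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.

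[10] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

[11] L. Chen, C. Liu, J. Zhang. Second-order min-max optimization with lazy Hessians. arXiv:2410.09568, 2024.

[12] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.

[13] X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

[14] K. O. Friedrichs. On the boundary-value problems of the theory of elasticity and Korn's inequality. *Ann. of Math.* 48, 1947.

[15] Y. Chen, G. Lan, Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.* 165, 2017.

[16] Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.

[17] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.

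[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

## Appendix A. Proof of Lemma 2.2

Take $a=0$. Write $J_t=\nabla\Phi(tu)$, $S_t[v]=\langle S_tv,v\rangle$ and
$$q_t(v)=\tfrac12\langle\Phi(tu+v)+\Phi(tu-v)-2\Phi(tu),u\rangle .$$
Let $\|v\|,\|v'\|\le\varrho=(E/L_1)^{1/3}$, and for now let $t,t'\in[0,1]$ be arbitrary. Average the monotonicity inequalities for the pairs $(tu+v,t'u+v')$ and $(tu-v,t'u-v')$.

The function $t\mapsto\langle\Phi(tu),u\rangle$ is nondecreasing and varies by at most $E$. The central difference $\frac12(\Phi(tu+v)-\Phi(tu-v))$ is within $L_1\varrho^2/2$ of $J_tv$. Hence
$$(t-t')\big(q_t(v)-q_{t'}(v')\big)+\langle J_tv-J_{t'}v',v-v'\rangle\ge-3E.\tag{2}$$
Choosing $v'=0$ and $t'\in\{0,1\}$ gives $|q_t(v)|\le(S_t[v]+3E)/\min\{t,1-t\}$. For $t,t'$ as in the lemma, substitute this into (2):
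$$\langle(S_t+S_{t'})v,v'\rangle+\langle(W_t-W_{t'})v,v'\rangle\le2S_t[v]+2S_{t'}[v']+9E .$$
Normalize so that $\|v\|_H^2=\|v'\|_H^2=E$, which implies $\|v\|,\|v'\|\le\varrho$. Then $\langle(W_t-W_{t'})v,v'\rangle\le14E$. The claim follows by homogeneity and a change of sign. ∎

## Appendix B. Proofs of Lemma 3.1 and Theorems 3.2, 3.3

Each iteration below contracts an error in a norm equivalent to the Euclidean one within a factor $\kappa^{O(1)}$. The matrices involved have condition numbers $\kappa^{O(1)}$. It therefore suffices to solve each inner problem to relative accuracy $\kappa^{-O(1)}$. Such iterations are nested only a fixed number of times, so this costs logarithmic factors.

### B.1 A linear solver

The following scheme is a linear version of the acceleration in [15]. Related splittings appear in [16].

**Lemma B.1.** Let $Z=S+W$, with $S$ symmetric, $S\succeq\nu I$, and $W$ skew. Suppose a matrix $\hat Z$ is known with $\|\operatorname{sym}(Z-\hat Z)\|\le\sigma$ and $\|\operatorname{skew}(Z-\hat Z)\|\le\omega$. Then $Zu=r$ can be solved with $\tilde O(1+\sqrt{\sigma/\nu}+\omega/\nu)$ products by $Z$ and $Z^\top$.

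*Proof.* Put $S'=S-\nu I$ and $1/\tau=1+\sqrt{8\sigma/\nu}+8\omega/\nu$. Iterate
$$\bar u_+=(1-\tau)\bar u+\tau u_+,\qquad Wu_++S'\bar u_++\nu u_++\tfrac\nu\tau(u_+-u)=r .$$
The errors satisfy the same equations with $r=0$. Take the inner product of the second equation with $u_+=\bar u_++\frac{1-\tau}\tau(\bar u_+-\bar u)$. For the errors this gives
$$(1+\tau)\big(\|\bar u_+\|_{S'}^2+\nu\|u_+\|^2\big)\le\|\bar u\|_{S'}^2+\nu\|u\|^2 .$$
So $\tilde O(1/\tau)$ steps suffice.

Each step solves a system with matrix $W+\tau S'+(\nu+\nu/\tau)I$, whose symmetric part is at least $\nu/\tau$. The same expression built from $\hat Z$ differs from it by at most $\omega+\tau\sigma\le\nu/(4\tau)$. Richardson's iteration with this known preconditioner contracts by the factor $1/3$. ∎

### B.2 Proof of Lemma 3.1

Increase $L_1$ if necessary so that $q\ge1$. Rescale so that $a=0$ and $R=L_1=1$. Then $\mu=1/q$, and $\delta/\mu$ is unchanged. In (1), choose $n\ge1$ with $s=2^{-n}\in[\mu^{1/6}/2,\mu^{1/6}]$, and put $\theta=\beta^2s/50$. The operator $\bar\Phi$ is $\mu$-strongly monotone and $2$-smooth, and $\bar\Phi(0)=\Phi(0)$. Its zero $\bar x$ and the point $x_\Phi$ lie in the unit ball.

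*The zero moves little.* Monotonicity gives $\langle\Phi(t\bar x),x_\Phi-t\bar x\rangle\le0$ and $\langle\Phi(t\bar x),\bar x\rangle\ge\langle\Phi(0),\bar x\rangle\ge-\mu$. Hence $\langle\Phi(t\bar x)-\Phi(0),x_\Phi-\bar x\rangle\le3\mu$. Since $\bar\Phi(\bar x)=0$,
$$\mu\|\bar x-x_\Phi\|^2\le\langle\Phi(\bar x),\bar x-x_\Phi\rangle\le3\mu\sum_{t\in\mathcal T}\frac\theta t\le\frac{12\mu\theta}s\le\frac{\mu\beta^2}4 .$$
It remains to reach $\|\bar\Phi(x)\|\le\beta\mu/2$.

*Outer iteration.* Starting from $0$, take proximal steps $\bar\Phi(x^+)+\lambda(x^+-x)=0$ with $\lambda=4\sqrt\mu$. Each step multiplies the residual by at most $\lambda/(\lambda+\mu)$. So $\tilde O(\mu^{-1/2})$ steps suffice, and all computed iterates satisfy $\|\bar\Phi(x)\|\le2\mu$. It follows that
$$\|x\|\le3,\qquad\langle\Phi(x)-\Phi(0),x\rangle\le\langle\bar\Phi(x)-\bar\Phi(0),x\rangle\le9\mu .\tag{3}$$
Since $\|x^+-x\|\le2\mu/\lambda$, the chord iteration with matrix $Z=\nabla\bar\Phi(x)+\lambda I$ converges to $x^+$ with factor $8\mu/\lambda^2=1/2$.

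*Systems with $Z$.* Let $S_t,W_t$ be the parts of $\nabla\Phi(tx)$. Put
$$\eta=(9\mu)^{1/3},\qquad H=\sum_{t\in\mathcal T}(S_t+\eta I),\qquad V=W_{1-s}-W_s .$$
By (3), Lemma 2.2 applies to consecutive points of $\mathcal T$. Summing gives $|\langle Vv,v'\rangle|\le28\|v\|_H\|v'\|_H$. Also $\operatorname{sym}Z\succeq\theta'H$ with $\theta'=\min\{\theta,\lambda/(2n\eta)\}$, so $1/\theta'=\tilde O(\beta^{-2}\mu^{-1/6})$.

To solve $Zu=r$, iterate $(Z+56H)u_+=r+56Hu$. This contracts in $\|\cdot\|_H$ by the factor $56/(56+\theta')$. Solve each of these systems by Richardson's iteration with preconditioner $Z'=Z+56H-V$, which contracts in $\|\cdot\|_H$ by the factor $1/2$.

Finally, apply Lemma B.1 to $Z'$. We have $\operatorname{sym}Z'\succeq\eta I$ and
$$\operatorname{skew}Z'=(W_1-W_{1-s})+W_s+\theta\sum_{t\in\mathcal T}W_t .$$
Build $\hat Z$ by replacing every $\nabla F(tx)$ in $Z'$ by the queried matrix $J(0)$. Then $\sigma=\tilde O(1+\delta)$ and $\omega=\tilde O(s+\delta)$. A product by $Z'$ or its transpose takes $O(n)$ cheap queries. So a system with $Z'$ costs $\tilde O(\mu^{-1/6}+\delta\mu^{-1/3})$ queries.

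The total is
$$\tilde O\big(\mu^{-1/2}\cdot\beta^{-2}\mu^{-1/6}\cdot(\mu^{-1/6}+\delta\mu^{-1/3})\big)=\tilde O\big(\beta^{-2}(\mu^{-5/6}+\delta/\mu)\big).\qquad∎$$

### B.3 Proof of Theorem 3.2

For $j=1$, put $\lambda=3(\delta+5L_1R)$. All proximal and chord iterates stay within $5R$ of $c$, where $\|\nabla F-J(c)\|\le\lambda/3$. Thus the chord iteration with matrix $J(c)+(\mu+\lambda)I$ contracts by the factor $1/2$. The cost is $\tilde O(1+\lambda/\mu)=\tilde O(\rho+\delta/\mu)$.

For $j>1$, a proximal step from $c$ has length at most $\|c-x_\Phi\|\le R$. So the call in step 2 is valid, and its output satisfies $\|\Phi(a)\|\le2\rho\mu R$. Step 3 gives $\|c'-x_\Phi\|\le R/\rho$ at cost $\tilde O(\rho^5(1+q^{5/6}+\delta/\mu))$. Both recursive calls have their value of $q$ reduced by at least the factor $\rho$. The recursion has $2^j-1$ nodes, and each makes one Jacobian query. ∎

### B.4 Proof of Theorem 3.3

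The zero of $\Phi_\mu$ is within $D$ of $x_0$. Hence $\|\Phi_\mu(x)\|\le\mu D$ implies $\|x-x_0\|\le2D$ and $\|F(x)\|\le3\mu D$. After $\mu$ is halved, the residual is at most $4\mu D$. We show that one stage restores the bound $\mu D$.

Let $x^+$ be the exact proximal point of $x$, and put $g=\Phi_\mu(x)$ and $g^+=\Phi_\mu(x^+)=\lambda(x-x^+)$. Strong monotonicity gives
$$(1+2/P)\|g^+\|^2+\|g^+-g\|^2\le\|g\|^2 .\tag{4}$$
The computed point satisfies $\|\Phi_\mu(x')-g^+\|\le2\xi$. After $4P$ steps the residual is therefore at most $4\mu D/9+8P\xi\le\mu D$.

The starting error of step $i$ is $r_i=\|c-x^+\|=\|g^+-g\|/\lambda$. Summing (4) gives $\sum_ir_i^2\le17D^2/P^2$. The doubling stops after $O(\log Q)$ trials, with $R\le\max\{\lambda/L_1,2r_i\}$. By Hölder's inequality,
$$\sum_{i=1}^{4P}\Big(1+\Big(\frac{L_1r_i}\lambda\Big)^{5/6}+\frac\delta\lambda\Big)\le C\Big(P+P^{7/12}\Big(\frac{L_1D}{\mu P^2}\Big)^{5/6}+\frac\delta\mu\Big).$$
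There are $O(\log Q)$ stages, each with $\mu\ge\varepsilon/(6D)$. Theorem 3.2 now gives both bounds. ∎

## Appendix C. An operator that vanishes on undiscovered coordinates

Auxiliary symbols are defined afresh in Appendices C and D.

Vectors here have indices $0,\dots,n-1$, and entries with index $n$ are zero. Put $(\Delta y)_i=y_i-y_{i+1}$. Then
$$\langle\Delta y,y\rangle=\tfrac12\|\Delta y\|^2+\tfrac12y_0^2,\qquad\|y\|\le n\|\Delta y\|.\tag{5}$$
A *tail* is an index set $\{i,\dots,n-1\}$. A dot denotes the derivative in a direction $w$. We call a map *silent* if, whenever $y$ vanishes on a tail, so do its value at $y$ and the corresponding rows and columns of its Jacobian at $y$.

Fix $\ell\ge\log_2(2n)$, larger than a suitable absolute constant, and put $H=\ell^6$ and $r=H^7$. Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.

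### C.1 A triangular monotone map

We weight each coordinate by a function of an accumulated sum of squares, a device familiar from AdaGrad [17]. Let
$$h(\sigma)=\frac\sigma{1+\sigma},\qquad\sigma_i=\sum_{j\ge i}e_j^2,\qquad h_i=h(\sigma_i),\qquad\mathcal A(e)_i=h_ie_i .$$
On a tail, $\mathcal A(e)$ depends only on that tail of $e$. So the next lemma also holds on each tail separately. For nonincreasing $f\ge0$ we will use
$$\sum_ie_i^2f(\sigma_i)\le\int_0^{\sigma_0}f.\tag{6}$$

**Lemma C.1.**

- (a) $\langle\mathcal A'(e)a,a\rangle\ge\sum_ih_ia_i^2$.
- (b) $\|\mathcal A'(e)\|\le6h(\|e\|^2)$.
- (c) For unit vectors $a,a'$ and $\epsilon\in(0,1]$, the vector $q=\mathcal A''(e)[a,a']$ satisfies $\sum_iq_i^2/(h_i+\epsilon)\le C\log(2/\epsilon)$. In particular, $\|\mathcal A''\|\le C$.

*Proof.* Put $\Sigma_i=\sum_{j\ge i}e_ja_j$ and $h_i'=h'(\sigma_i)$. Then $(\mathcal A'a)_i=h_ia_i+2h_i'e_i\Sigma_i$.

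(a) We have $2e_ia_i\Sigma_i\ge\Sigma_i^2-\Sigma_{i+1}^2$. The numbers $h_i'$ are positive and nondecreasing in $i$. Summation by parts gives $\sum_ih_i'(\Sigma_i^2-\Sigma_{i+1}^2)\ge0$.

(b) Use $|\Sigma_i|\le\sqrt{\sigma_i}\|a\|$. By (6), $\sum_ih_i'^2\sigma_ie_i^2\le\min\{1,\sigma_0^2\}$. So $\|\mathcal A'\|\le3\min\{1,\sigma_0\}\le6h_0$.

(c) Differentiate again and use $\sigma|h''(\sigma)|\le2h'(\sigma)$. This gives
$$|q_i|\le Ch_i'\big(\sqrt{\sigma_i}(|a_i|+|a_i'|)+|e_i|\big).$$
Now $h'^2\sigma\le h$. By (6), $\sum_ie_i^2h_i'^2/(h_i+\epsilon)\le\int_0^\infty h'/(h+\epsilon)=\log(1+1/\epsilon)$. ∎

### C.2 The operator $P$

Given $y$, define $e,\zeta,p$ by
$$y=e+\zeta,\qquad p=\Delta\zeta=\mathcal A(e),$$
and set $P(y)=p$. These equations can be solved for $i=n-1,\dots,0$ in turn. The $i$-th equation is $e_i+e_ih(\sigma_{i+1}+e_i^2)=y_i-\zeta_{i+1}$, and its left side has derivative at least $1$ in $e_i$. So the solution is unique and smooth.

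We have $\sum_ip_i=\zeta_0$. Moreover,
$$(\Delta y)_i=p_i+e_i-e_{i+1},\qquad|p_i|\le|e_i|,\qquad\sum_{i\in\mathcal I}e_i^2\le1+4\sum_{i\in\mathcal I}p_i^2\tag{7}$$
for every index set $\mathcal I$. The last bound holds because indices with $\sigma_i<1$ contribute less than $1$, and all others have $h_i\ge\frac12$.

**Lemma C.2.** The map $P$ is silent, $\|P'\|\le2$ and $\|P''\|\le C\ell^3$. With $\mathcal D=\frac12\|\dot p\|^2+\sum_ih_i\dot e_i^2$,
$$\langle\dot p,w\rangle\ge\mathcal D+\tfrac12\dot\zeta_0^2,\qquad\sum_ih_{i+1}(\Delta w)_i^2\le6\mathcal D.\tag{8}$$

*Proof.* Write $w=\dot e+\dot\zeta$, and apply (5) and Lemma C.1(a). This gives the first inequality in (8), and hence $\|P'\|\le2$. The second follows from $(\Delta w)_i=\dot p_i+\dot e_i-\dot e_{i+1}$ and $h_{i+1}\le h_i\le1$.

If $y$ vanishes on a tail, so do $e$, $\zeta$ and $p$. The rows and columns of $\mathcal A'(e)$ on that tail vanish too. Hence $\dot p=\dot\zeta=0$ there, and the other entries of $\dot p$ do not depend on that tail of $w$. So $P$ is silent.

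Next we bound $\dot e$. Apply (8) and Lemma C.1(b) on the tail starting at $i$:
$$\sum_{j\ge i}h_j\dot e_j^2\le6h_i\|\dot e\|\|w\|.$$
So each group of indices on which $h_j>0$ varies by a factor of at most $2$ contributes at most $12\|\dot e\|\|w\|$ to $\|\dot e\|^2$. On the tail where $h_j\le1/(12n)$, (5) and Lemma C.1(b) give $\|\dot\zeta\|\le\frac12\|\dot e\|$, with both norms taken on that tail. That tail therefore contributes at most $4\|w\|^2$. The other indices form $O(\ell)$ groups, so $\|\dot e\|\le C\ell\|w\|$.

Finally, differentiate twice, in two unit directions, and let $q$ be $\mathcal A''(e)$ applied to the two first derivatives of $e$. Since $\ddot e=-\ddot\zeta$, we get $\ddot p+\mathcal A'\ddot\zeta=q$. Take the inner product with $\ddot\zeta$ and use (5):
$$\tfrac14\|\ddot p\|^2+\sum_i\Big(h_i+\frac1{4n^2}\Big)\ddot\zeta_i^2\le\langle q,\ddot\zeta\rangle .$$
Thus $\|\ddot p\|^2\le\sum_iq_i^2/(h_i+1/(4n^2))\le C\ell^5$ by Lemma C.1(c). ∎

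### C.3 Amplification

By (8), $P$ controls differences of $w$ with weight at most of order one. We need weight $H$ wherever the later differences of $y$ are large in total.

Choose a smooth odd function $\psi$, with first three derivatives bounded by $C$, such that
$$\psi(s)=s\ \ (|s|\le8),\qquad|\psi(s)|\le\min\{|s|,CH^3\},\qquad\tfrac12\psi'^2+\psi\psi''\ge-H^{-2}.\tag{9}$$
To construct it, put $\psi=\chi^{2/3}$ on $s\ge0$, where $\chi=s^{3/2}$ on $[0,8]$. Let $\chi'$ be nondecreasing and at most $\frac32\sqrt s$ on $[8,9]$, and constant on $[9,H^4]$. On $[H^4,2H^4]$ let it decrease to zero with $|\chi''|\le CH^{-4}$, and keep it zero afterwards. Then $\frac12\psi'^2+\psi\psi''=\frac23\psi^{1/2}\chi''\ge-CH^{-8/3}$, which gives (9).

With products taken coordinatewise, define
$$v_i=\sum_{j\ge i}p_j^2,\qquad g_i=\varphi(v_{i+1}/4),\qquad\xi=g\,\psi(\Delta y),\qquad S_i=\sum_{j\ge i}\xi_j^2,$$
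$$\tilde{\mathcal A}(\xi)=Hr\,\mathcal A(\xi/r),\qquad G(y)=\Delta^\top\big(g\,\psi'(\Delta y)\,\tilde{\mathcal A}(\xi)\big).$$
Call $i$ *strong* if $|(\Delta y)_i|\le8$ and $S_i\ge r^2$. Put $\omega_i=h_{i+1}+H$ for strong $i$, and $\omega_i=h_{i+1}$ otherwise.

**Lemma C.3.** The map $G$ is silent, $\sum_iG_i=0$ and $\|G''\|\le\ell^C$. Moreover,
$$\langle(P+G)'(y)w,w\rangle\ge\tfrac12\dot\zeta_0^2+c\sum_i\big(\dot p_i^2+\omega_i(\Delta w)_i^2\big).\tag{10}$$

*Proof.* Suppose $y$ vanishes after index $i$. Then $g_j$ vanishes near $y$ for all $j\ge i$. The remaining terms depend on the later coordinates only through $P$. So $G$ is silent. Since $g_{n-1}=0$, the entries of $G$ sum to zero.

Let $I$ be the tail $\{i:v_{i+1}\le2\}$. Outside $I$, the gate $g_i$ equals $1$ near $y$. By (7), the squared differences $(\Delta y)_i^2$ on $I$, apart from the first one, sum to at most $81$. So the norm of $\psi(\Delta y)$ on $I$ is at most $CH^3$.

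On $I$ we have $|\dot g_i|\le C\|\dot p\|$, and the second derivatives of $g_i$ are at most $C\ell^3$. Also $\|\tilde{\mathcal A}'\|\le6H$, $\|\tilde{\mathcal A}''\|\le C$ and $|\tilde{\mathcal A}(\xi)_i|\le CH^4$. The product rule now gives $\|G''\|\le\ell^C$.

For (10), put $\rho=\dot g\,\psi(\Delta y)$, which is supported on $I$. Then $\dot\xi=g\psi'\Delta w+\rho$, and
$$\langle G'w,w\rangle=\langle\tilde{\mathcal A}'\dot\xi,\dot\xi\rangle-\langle\tilde{\mathcal A}'\dot\xi,\rho\rangle+\sum_i\tilde{\mathcal A}_i\big(g_i\psi''(\Delta w)_i^2+\dot g_i\psi'(\Delta w)_i\big).$$
If $g_i$ or $\dot g_i$ is nonzero, then $v_{i+1}>1$, so $h_{i+1}\ge\frac12$. By (8), the sum of $(\Delta w)_i^2$ over these indices is at most $12\mathcal D$.

On the tail $I$ we have
$$\|\dot\xi\|,\|\rho\|\le CH^3\sqrt{\mathcal D},\qquad\|\tilde{\mathcal A}'\|\le CH^{-7},\qquad\|\tilde{\mathcal A}\|\le CH^{-4}.$$
So the second term, and the part of the last sum over $I$, are at most $C\mathcal D/H$ in absolute value.

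By Lemma C.1(a) and (9), what remains is at least
$$\sum_{i\notin I}Hh(S_i/r^2)(\psi'^2+\psi\psi'')(\Delta w)_i^2\ge\frac H4\sum_{i\text{ strong}}(\Delta w)_i^2-\frac{12\mathcal D}H .$$
Here we used that strong indices lie outside $I$, because $S_i\le CH^6<r^2$ on $I$. Adding (8) proves (10). ∎

**Lemma C.4.** Let $\mathcal I$ be an interval of indices and $1\le T\le2^\ell$. Suppose $|y_i|\le3+\bar y_i$ on $\mathcal I$, with $\bar y_i\ge0$. Then
$$\sum_{i:\ i,i+2\in\mathcal I}\frac{(\Delta y)_{i+1}^2}{\omega_i+1/T}\le C\Big(r^2+\sum_{i\in\mathcal I}\bar y_i^2+\frac1H\sum_{i:\ i,i+1\in\mathcal I}(\Delta y)_i^2\Big).$$

*Proof.* First take the indices with $\sigma_{i+1}<1$. For these, $(\Delta y)_{i+1}^2\le6e_{i+1}^2+3e_{i+2}^2$ and $\omega_i\ge\sigma_{i+1}/2\ge\sigma_{i+2}/2$. By (6) they contribute at most $C\log(1+T)\le Cr^2$.

All other indices have $\omega_i\ge\frac12$. They fall into three classes.

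- Strong indices give the last term of the bound.
- If $|(\Delta y)_i|$ or $|(\Delta y)_{i+1}|$ exceeds $8$, then $\bar y_i+\bar y_{i+1}+\bar y_{i+2}\ge2$. Hence $|(\Delta y)_{i+1}|\le4(\bar y_i+\bar y_{i+1}+\bar y_{i+2})$, which gives the middle term.
- For the rest, $S_i<r^2$ and $|(\Delta y)_{i+1}|\le8$. If $i+1\notin I$, then $(\Delta y)_{i+1}=\xi_{i+1}$, and these squares sum to less than $r^2$. The squares with $i+1\in I$ sum to at most $81+64$. ∎

## Appendix D. Proof of Theorem 4.1

### D.1 The instance

Let $k\ge2$ be a power of two. Put
$$T=k^4,\qquad A=T^{-1/2},\qquad B=2M .$$
Take $\ell\ge\log_2(4BT)$ large, with $H,r$ as in Appendix C, and set
$$K=\ell^2,\qquad b=r^3,\qquad U=Bb,\qquad\mu=\frac{A^3K}{256B}.$$
We also need a small absolute constant $a$ and a large power $\Gamma$ of $\ell$. Both are fixed in D.3.

**Coordinates.** The nodes are $0,1,\dots,BTk$. Block $\nu\in\{1,\dots,B\}$ consists of the nodes $(\nu-1)Tk,\dots,\nu Tk$, so neighbouring blocks share an endpoint. Write $x=\Lambda u$, where $\Lambda$ is diagonal with entries

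- $1$ at block endpoints;
- $A$ at the other multiples of $k$;
- $A/\sqrt k$ elsewhere.

For each level $0\le j<\log_2T$, let $u^j$ be the restriction of $u$ to the multiples of $2^jk$. We apply Appendix C to $y=u^j$, and denote the resulting quantities by $p^j,\zeta^j,\omega^j$.

**Scalar functions.** Put
$$\gamma(s)=\int_{-\infty}^s\varphi,\qquad\varpi(s)=\int_{-\infty}^s\gamma,\qquad\alpha(s)=\frac{1-(1-s)_+^3}3 .$$
Note that $\gamma(s)\ge s-1$ and $\alpha'(s)=(1-s)_+^2$. Let $\Theta$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\Theta''(s)=\min\{s_+,1\}$.

**One block.** Let $x^\nu$ be the restriction of $x$ to block $\nu$. Let $\tau,\tau'$ be the values of $u$ at its first and last nodes, and $\theta,\theta'$ those of a direction $w$. With sums over consecutive nodes of the block, define
$$\langle u,w\rangle_\nu=k\sum_i(u_{i+1}-u_i)(w_{i+1}-w_i),\qquad W_\nu(u,w)=\tfrac12\sum_i(u_{i+1}w_i-u_iw_{i+1}),$$
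and put $\|u\|_\nu^2=\langle u,u\rangle_\nu$.

Let $\bar u$ be the vector of the numbers $\gamma(\pm u_i-2\tau-1)$, over both signs and all multiples $i$ of $k$ in the block. Let $p^{[\nu]}$ collect the entries of all the $p^j$ at nodes of the block. Put
$$V=T\,h\big(\|p^{[\nu]}\|^2/T\big),\qquad Y=V+H\|\bar u\|^2,\qquad s=\tau+2\gamma(\|x^\nu\|-4).$$
The variable $s$ switches the block on. It equals $\tau$ near any point with $\|x^\nu\|\le4$, and it is at least $2$ when $\|x^\nu\|\ge12$.

The block contributes a convex potential
$$\Psi_\nu(u)=H\sum_{i,\pm}\varpi(\pm u_i-2\tau-1)+b\big(1+(\tau^2+\tau'^2)^2\big)^{1/4}+\Gamma A^{-3}\,\Theta(\|x^\nu\|-3\tau),$$
where the sum has the same range as in $\bar u$. It also contributes a linear form in $w$:
$$f_\nu(u)[w]=H\alpha(s)\langle u,w\rangle_\nu+K\varphi(s)W_\nu(u,w)-\alpha'(s)\Big(\frac H2\|u\|_\nu^2+aY\Big)\theta .$$

**The operator.** Take $x_0=0$, and define $F$ by requiring, for all $w$,
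$$\begin{aligned}\langle F(x),\Lambda w\rangle=\mu\langle x,\Lambda w\rangle+A^3\Big\{&K\Big(\frac{u_0}2-U\Big)w_0+\sum_j\langle(P+G)(u^j),w^j\rangle\\&+\sum_\nu\big(\Psi_\nu'(u)[w]+f_\nu(u)[w]\big)\Big\}.\end{aligned}\tag{11}$$

### D.2 Smoothness

Write $\dot x=\Lambda w$. Since $Ak^2=1$,
$$A^3\|w\|_\nu^2\le4\|\dot x^\nu\|^2,\qquad A^3|W_\nu(u,w)|\le\|x^\nu\|\|\dot x^\nu\|.\tag{12}$$

**Lemma D.1.** The Jacobian $\nabla F$ is $\Gamma\ell^C$-Lipschitz.

*Proof.* The linear maps $x\mapsto Au^j$ have norm at most $1$. The maps $x^\nu\mapsto A(\pm u_i-2\tau)_{i,\pm}$ have norm at most $C$, because $A^2T=1$. So the factor $A^3$ in (11) cancels the scaling of the second derivatives of $P$, $G$ and $\gamma$. By Lemmas C.2 and C.3, these terms contribute $\ell^C$.

The second term of $\Psi_\nu$ has third derivatives at most $Cb$. The function $\Theta(\|x^\nu\|-3\tau)$ has a $C$-Lipschitz Hessian, because its argument is at most $4\|x^\nu\|$, while $\Theta''(t)\le t_+$ and $\Theta'(t)\le t_+^2$.

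The form $f_\nu$ is linear in $u$ when $\|x^\nu\|\ge12$, so assume $\|x^\nu\|\le12$. The functions $\alpha(s),\alpha'(s),\varphi(s)$ and their first two derivatives in $x$ are then bounded, and (12) handles the bilinear expressions. It remains to treat
$$A^3Y=A\,h(\|Ap^{[\nu]}\|^2)+AH\|A\bar u\|^2 .$$
As functions of $x$, the maps $Ap^j$ and $A\bar u$ have first derivatives at most $C$ and second derivatives at most $\ell^C/A$. Also $\|A\bar u\|\le C$, and $h(\|\cdot\|^2)$ has bounded derivatives. The prefactor $A$ therefore gives the bound $\ell^C$.

Each node lies in at most two blocks. Each term in the derivatives of $f_\nu$ is bounded through the restrictions to block $\nu$ of the directions and of the derivatives of the $p^j$. So summing squares over the blocks costs only a constant. ∎

### D.3 Monotonicity

**Lemma D.2.** For suitable $a$ and $\Gamma$, and all $x$ and $\dot x=\Lambda w$,
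$$\langle\nabla F(x)\dot x,\dot x\rangle\ge\mu\|\dot x\|^2+\frac{A^3}2\Big(Kw_0^2+\sum_j(\dot\zeta_0^j)^2\Big).\tag{13}$$

*Proof.* Put
$$\mathcal Q_\nu=\|\dot p^{[\nu]}\|^2+\sum_j\sum_i\omega_i^j(\Delta w^j)_i^2,$$
where the inner sum is over the level-$j$ differences inside block $\nu$. By (10), the terms $P+G$ contribute at least $\frac12\sum_j(\dot\zeta_0^j)^2+c_1\sum_\nu\mathcal Q_\nu$, for an absolute constant $c_1\in(0,1]$. Fix $a=c_1/250$. It suffices to prove, for each block,
$$c_1\mathcal Q_\nu+\Psi_\nu''[w,w]+\dot f_\nu[w]\ge0.\tag{14}$$

We first record three estimates.

(i) The first term of $\Psi_\nu$ contributes at least $H\|\dot{\bar u}\|^2$, since $0\le\gamma'\le1$.

(ii) If $\tau\le\|x^\nu\|/4$, the third term contributes at least $c\Gamma A^{-3}\min\{\|x^\nu\|,1\}\|\dot x^\nu\|^2$. To see this, let $x^\nu\ne0$ and put $t=\|x^\nu\|-3\tau\ge\|x^\nu\|/4$. Let $d_\perp$ be the component of $\dot x^\nu$ orthogonal to $x^\nu$. The second derivative of $\Theta(t)$ is
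$$\Theta'(t)\|d_\perp\|^2/\|x^\nu\|+\Theta''(t)\dot t^2 .$$
Both coefficients are at least $c\min\{\|x^\nu\|,1\}$, and the radial component of $\dot x^\nu$ is at most $4|\dot t|+12\|d_\perp\|$.

(iii) We have $|\dot V|\le2\sqrt V\|\dot p^{[\nu]}\|$, since $h'^2\sigma\le h$.

**Case 1: $s\ge1$.** Here $\dot f_\nu[w]=\frac H3\|w\|_\nu^2\ge0$, because $W_\nu$ is skew.

**Case 2: $s<1$ and $\|x^\nu\|>4$.** Then $\|x^\nu\|<12$ and $\tau<1$, so (ii) applies. By (iii), the term of $\dot f_\nu[w]$ containing $\dot V$ is at least $-c_1\mathcal Q_\nu-CV\theta^2$, and $V\le T\le A^{-3}$. By the estimates in D.2, all other terms are at least $-\ell^CA^{-3}\|\dot x^\nu\|^2$, with $C$ independent of $\Gamma$. So (14) holds when $\Gamma$ is a large enough power of $\ell$.

**Case 3: $\|x^\nu\|\le4$.** Now $s=\tau\ge-4$. The two terms $\pm H\alpha'\langle u,w\rangle_\nu\theta$ in $\dot f_\nu[w]$ cancel, leaving
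$$\begin{aligned}\dot f_\nu[w]={}&H\alpha(\tau)\|w\|_\nu^2+(1-\tau)_+\big(H\|u\|_\nu^2+2aY\big)\theta^2\\&-a(1-\tau)_+^2\dot Y\theta+K\varphi'(\tau)\theta\,W_\nu(u,w).\end{aligned}$$
By (iii) and Young's inequality,
$$a(1-\tau)_+^2|\dot Y\theta|\le a(1-\tau)_+Y\theta^2+125a\big(\|\dot p^{[\nu]}\|^2+H\|\dot{\bar u}\|^2\big).$$
The last term is absorbed by $\frac{c_1}2\mathcal Q_\nu$ and (i). If $\tau<0$, then $\alpha(\tau)\ge-C\|x^\nu\|$, and the first term of $\dot f_\nu[w]$ is absorbed by (ii), in view of (12). This proves (14) unless $\tau\in[\frac14,\frac12]$.

Let $\tau\in[\frac14,\frac12]$. On this range the second term of $\Psi_\nu$ has Hessian at least $cb$ in $(\tau,\tau')$. With $\bar Y=Y+H\|u\|_\nu^2$, the left side of (14) is at least
$$c\big(\mathcal Q_\nu+\|w\|_\nu^2+b(\theta^2+\theta'^2)+\bar Y\theta^2\big)-CK|\theta|\,|W_\nu(u,w)|.\tag{15}$$

We bound $W_\nu$ by splitting it into dyadic triangles, as in the classical construction of the Lévy area. First,
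$$W_\nu(u,w)=\sum_i(u_{i+1}-u_i)\frac{w_i+w_{i+1}}2-\frac{\tau'\theta'-\tau\theta}2 .$$
Between consecutive multiples of $k$, replace the average of $w$ by the value of $w$ at the left multiple. By Cauchy–Schwarz, the total error is at most $\|u\|_\nu\|w\|_\nu$. The sum becomes $-\sum_i(\Delta u^0)_iw_i^0$.

Passing from level $j$ to level $j+1$ merges pairs of terms by the identity
$$(y_0-y_1)w_0+(y_1-y_2)w_1=(y_0-y_2)w_0-(w_0-w_1)(y_1-y_2).$$
After the last level, only $(\tau-\tau')\theta$ is left. Hence
$$|W_\nu(u,w)|\le C(|\theta|+|\theta'|)+\|u\|_\nu\|w\|_\nu+\sum_j\sum_i|(\Delta w^j)_i|\,|(\Delta u^j)_{i+1}|,\tag{16}$$
with all differences taken inside the block.

Apply Cauchy–Schwarz to the last sum, with weights $\omega_i^j+1/T$. The sum of $(\Delta w^j)_i^2$ over the block is at most $2^j\|w\|_\nu^2$. So the weighted sum for $w$ is at most $\mathcal Q_\nu+\|w\|_\nu^2$.

For $u$ we use Lemma C.4. It applies because $|u_i|\le3+\gamma(|u_i|-2\tau-1)$. By (7), and because $\|x^\nu\|\le4$,
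$$\sum_j\sum_i(\Delta u^j)_i^2\le C\min\{\ell+\|p^{[\nu]}\|^2,\ \ell T\}\le C\ell(1+V).$$
So the weighted sum for $u$ is at most $C\ell(r^2+Y/H)$. Substituting in (16) gives
$$W_\nu(u,w)^2\le C\ell\,(r^2+\bar Y/H)\big(\mathcal Q_\nu+\|w\|_\nu^2+\theta^2+\theta'^2\big).$$
By Young's inequality, (15) is nonnegative once $K^2\ell/H$ and $K^2\ell r^2/b$ are smaller than an absolute constant. Both ratios are at most $1/\ell$. ∎

### D.4 An approximate zero must reach the last node

Put $D_0=16U\sqrt B$ and $\varepsilon_0=\mu D_0/2$. Then $\mu D_0^2=A^3KU^2$. By Lemma D.2, $F$ is strongly monotone, so it has a zero.

**Lemma D.3.** If $\|F(x)\|\le\varepsilon_0$, then $\|x\|\le D_0$ and the last coordinate of $x$ is nonzero.

*Proof.* We have $\langle F(0),x\rangle=-A^3KUu_0$. Integrate (13) from $0$ to $x$, and use Jensen's inequality and $Uu_0-u_0^2/2\le U^2/2$:
$$\mu\|x\|^2+\frac{A^3}2\sum_j(\zeta_0^j)^2\le\varepsilon_0\|x\|+\frac{\mu D_0^2}2 .$$
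Hence $\|x\|\le D_0$ and $\sum_j|\zeta_0^j|\le U\sqrt{2K\ell}$.

Now take $w=\mathbf 1$ in (11). The vector $\Lambda\mathbf 1$ has norm at most $2$ on each block, so $\|\Lambda\mathbf 1\|\le2\sqrt B$. The terms are bounded as follows.

- The first term is at most $2\mu D_0\sqrt B=A^3KU/8$.
- The terms $P+G$ sum to $\sum_j\zeta_0^j$.
- The first and third terms of $\Psi_\nu$ are nonincreasing along $\mathbf 1$. The second has slope at most $2b$.
- In $f_\nu$, the first term vanishes and the third is nonpositive.
- The second term of $f_\nu$ is $K\varphi(s)(\tau'-\tau)/2$. This is at most $K(\tau'-\tau)/2+12K$, because $\varphi(s)<1$ forces $\|x^\nu\|<12$.

The differences $\tau'-\tau$ telescope. Writing $u_{\rm last}$ for the last coordinate, we get
$$-\frac{KU}{16}\le A^{-3}\langle F(x),\Lambda\mathbf 1\rangle\le\frac{KU}8-KU+\frac{Ku_{\rm last}}2+U\sqrt{2K\ell}+B(2b+12K).$$
For large $\ell$, the last two terms together are at most $KU/4$. So $u_{\rm last}>0$. ∎

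### D.5 The resisting oracle

We use the rotation argument for zero-chains [18, 19].

**Lemma D.4.** Let $x$ and $v$ be supported on the nodes $0,\dots,n$, where $(\nu-1)Tk\le n<\nu Tk$. Then $F(x)$, $\nabla F(x)v$ and $\nabla F(x)^\top v$ are supported on $0,\dots,n+1$. All nonzero entries of $\nabla F(x)-\mu I$ have both indices at most $\nu Tk$.

*Proof.* The maps $P$ and $G$ are silent. So they, and the gradient of $V$ in every block, involve only the nodes up to $n$.

The blocks after $\nu$ are at zero, and their terms vanish together with their Jacobians. Indeed, $\alpha(0)=0$, the functions $\varphi$ and $\bar u$ vanish nearby, $\|u\|^2_{\nu'}$ and $V$ vanish to second order, and $\Psi_{\nu'}$ has zero gradient and Hessian at the origin.

In any other block, the potential, $s$ and $\|\bar u\|^2$ are even in each coordinate except the first. So their gradients and mixed second derivatives vanish at the nodes after $n$. The two bilinear forms are tridiagonal.

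Thus $F(x)$ is supported on $0,\dots,n+1$. The matrix $\nabla F(x)-\mu I$ is the sum of a tridiagonal matrix on the nodes $0,\dots,\nu Tk$ and a matrix on the nodes $0,\dots,n+1$. ∎

*Proof of Theorem 4.1(1).* Suppose $N<MTk$. For a matrix $O$ with orthonormal columns $o_0,\dots,o_{BTk}$, put
$$F_O(x)=\mu x+O\big(F(O^\top x)-\mu O^\top x\big).$$
This operator is monotone, has the same smoothness constant as $F$, and has a zero of norm at most $D_0$.

Fix $o_0$ in advance, and choose the other columns as the method runs. Suppose $o_0,\dots,o_n$ have been fixed, with $n$ as in Lemma D.4. On a cheap query, fix $o_{n+1}$. On a Jacobian query, fix all columns up to $o_{\nu Tk}$. Always choose new columns orthogonal to the earlier columns and to all query points and vectors so far, including the current ones. Dimension $O(BTk)$ suffices for this.

By Lemma D.4, the exact answers depend only on the columns already fixed. They are therefore consistent with the final $O$.

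Passing one block takes either a Jacobian query or $Tk$ cheap queries. There are $2M$ blocks, so the last column is still free when the method stops. Choose the remaining columns orthogonal to its output $\hat x$ as well. Lemma D.3 then gives
$$\|F_O(\hat x)\|\ge\|F(O^\top\hat x)\|>\varepsilon_0 .$$

It remains to match the parameters. Let $L=\ell^C$ bound the smoothness constant of $F$. Then
$$\frac{LD_0^2}{\varepsilon_0}=\frac{2LD_0}\mu\le\ell^{C'}M^{5/2}T^{3/2}.$$
Take $\ell=\lceil C''\log Q\rceil$, with $C''$ a large absolute constant. Let $T$ be the largest power of $16$ for which the right side is at most $Q$. The assumption on $M$ ensures $T\ge16$, and $\ell\ge\log_2(4BT)$ holds.

The rescaled operator $x\mapsto(\varepsilon/\varepsilon_0)F_O(D_0x/D)$ is $L_1$-smooth and has a zero within $D$ of the origin. Its Jacobian at the origin has norm $O(M\varepsilon/D)\le L_1D$. A successful method must therefore have
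$$N\ge MTk=MT^{5/4}\ge cM\Big(\frac Q{\ell^{C'}M^{5/2}}\Big)^{5/6}\ge\frac{Q^{5/6}}{M^{13/12}\log^CQ}.\qquad∎$$

*Proof of Theorem 4.1(2).* This is the classical linear chain; compare [1, 5]. On $\mathbb R^n$, let
$$F(x)_1=\frac\delta3\Big(x_1-\frac D{\sqrt n}\Big),\qquad F(x)_i=\frac\delta3(x_i-x_{i-1})\quad(i\ge2).$$
The operator is affine and monotone, and its zero has norm $D$. Its Jacobian has norm at most $\delta$, so every Jacobian query may be answered by $J=0$.

If $x_n=0$, summing the coordinates of $F(x)$ gives $\|F(x)\|\ge\delta D/(3n)$. With $n=N+2$, the rotation argument above keeps the last coordinate of the output at zero. Hence $\varepsilon\ge\delta D/(3(N+2))$. ∎
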